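# Capacity of context-gated manifold classification with up to exponentially many contexts, fixed or trained

Claude

*Autonomous unpublished manuscript*

**Abstract.** A readout that switches between linear classifiers according to context can separate neural manifolds that no hyperplane separates. Mignacco, Chou and Chung computed its capacity by the replica method, for a bounded number of fixed gates. We prove a finite-size separability criterion for arbitrary correlations, shapes, nonnegative margins and gating rules. For independent manifolds it establishes their formula, which we solve in closed form for convex shapes at zero margin. We then determine the zero-margin capacity of independent manifolds for every number $K\le N$ of orthogonal gates in dimension $N$. The replica formula remains correct exactly when $K=o(N)$. Beyond that range it must be multiplied by an explicit, shape-independent factor, equal to about $0.232$ at $K=N$. For convex shapes and $K\to\infty$, no choice of gates exceeds this capacity to leading order, even if the gates are trained on the manifolds and their labels.

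## I. Introduction

The number of randomly labeled objects that a readout can separate measures how well a representation is organized. The classical results concern points [1,2]. Manifold capacity extends them to the sets of responses evoked by variable stimuli [3], and to correlated families of such sets [4]. Mignacco, Chou and Chung [5] took the theory beyond linear readouts. In their model, which is related to gated linear networks [6], $K$ gates divide the input space into contexts, and each context has its own linear classifier. Their main result expresses the inverse capacity as the expected value of a random quadratic program, evaluated in the hardest context.

### A. Motivation

The formula of Ref. [5] rests on the replica method and on the assumption that the readout weights have no overlap with the gates. It concerns bounded $K$ and gates chosen in advance, and it is evaluated analytically only for points. It therefore leaves open how capacity grows with many gates, which both add classifiers and cut the manifolds into more pieces. Ref. [5] also asks what can be gained by optimizing the gates.

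Rigorous methods are available for a single linear readout. Gardner's formula has been proved [7,8], and conic geometry locates the thresholds of random convex programs [9]. Recent work treats linear regression from manifolds [10]. These results do not settle the gated problem. The pieces of a manifold depend on coordinates that the classifiers also read, exponentially many classifiers must succeed together, and training the gates is not a convex problem. We know of no earlier proof of the formula of Ref. [5], or extension of it to growing $K$ or trained gates.

### B. Main contributions

Our main result (Theorems 3 and 4) concerns independent convex manifolds of fixed shape at zero margin. For every $0\le K\le N$, the capacity with orthogonal gates is

$$
\alpha^*=(1+o(1))\,\frac{\theta(K/N)}{\mathbb E\,(V-B_K)_+}. \tag{1}
$$

Here $V$ is distributed according to the conic intrinsic volumes of the shape, and $B_K\sim\mathrm{Bin}(K,1/2)$ is independent of $V$. The number $\theta(\kappa)\in(0,1]$ solves

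$$
\varphi(\theta)=\kappa\ln2,\qquad \varphi(t):=t-1-\ln t. \tag{2}
$$

If $K\to\infty$ at any rate, Eq. (1) is also the capacity with optimally trained gates.

We also give a finite-size criterion for every covariance (Theorem 1). From it we prove the formula of Ref. [5] for independent manifolds, with explicit errors, for all shapes, gating rules and nonnegative margins (Theorem 2).

Theorem 1 applies a standard Gaussian comparison [11]. Theorem 3 combines the conic kinematic formula [12] with a special case of the Klivans–Swartz identity [13]. Related identities for random tessellations and Gaussian images of cones appear in Refs. [14,15]. The main new arguments are those for Theorems 2 and 4. All proofs are in the appendices.

## II. Theoretical framework

### A. The model

Put $d=D+1$. The shape is a nonempty compact set $\mathcal S\subset\{1\}\times\mathbb R^D$ of affine dimension $D$. Manifold $\mu\in\{1,\dots,P\}$ is $U^\mu\mathcal S$, where the columns $u_0^\mu,\dots,u_D^\mu\in\mathbb R^N$ of $U^\mu$ are its center and axes. Their entries are centered and jointly Gaussian, with

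$$
\mathbb E\,u^\mu_{il}u^\nu_{jl'}=\Sigma^{\mu i}_{\nu j}\,\delta_{ll'},\qquad \Sigma\succ0 .
$$

The labels $y^\mu$ are independent uniform signs, independent of the manifolds. Gates and weights are unit vectors. This normalization gives the same margins as that of Ref. [5].

A gating rule assigns each $x\in\mathbb R^N$ to a context $c$ in a finite set $M$, as a measurable function of $\langle r_1,x\rangle,\dots,\langle r_K,x\rangle$. In *half-space gating*, $M=\{\pm1\}^K$ and $c_k=\operatorname{sign}\langle r_k,x\rangle$, with ties broken arbitrarily. The gates $r_k$ are deterministic, except in Theorem 4(b).

The *piece* $\mathcal S^\mu_c$ is the closure of the set of $s\in\mathcal S$ for which $U^\mu s$ is assigned to $c$. Context $c$ is *separable* at margin $\gamma\ge0$ if some unit vector $w_c$ satisfies

$$
y^\mu\langle w_c,U^\mu s\rangle>\gamma\qquad\text{for all }\mu\text{ and all }s\in\mathcal S_c^\mu .
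$$

The data are separable if every context is. The capacity $\alpha^*$ is the value of $P/N$ at which the probability of separability drops from one to zero.

### B. Manifold capacity at finite size

Let $K<N$ and write $\Sigma=LL^\top$. The vectors $u_i^\mu$ are the rows of $LG$, where $G$ is a $Pd\times N$ standard Gaussian matrix. Choose coordinates in which the gates lie in the span of the first $K$ axes, and split $G=[Z\;G']$ after column $K$. The pieces are functions of $Z$. Define

$$
\mathcal X_c=\operatorname{conv}\{y^\mu L^\top(e_\mu\otimes s):\ \mu\le P,\ s\in\mathcal S_c^\mu\}.
$$

This compact set does not contain $0$, because every $s$ has first coordinate $1$. For $\xi\in\mathbb R^{Pd}$ put

$$
\Delta_c(\xi)=\max_{x\in\mathcal X_c,\ \|Z^\top x\|\le\gamma}
\frac{\big(\sqrt{\gamma^2-\|Z^\top x\|^2}-\langle\xi,x\rangle\big)_+}{\|x\|}, \tag{3}
$$

where an empty maximum is $0$. With $\xi$ standard Gaussian, let $\Lambda_c=\mathbb E_\xi\Delta_c^2$ and $\Lambda=\max_c\Lambda_c$.

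**Theorem 1 (arbitrary correlations).** *Condition on $Z$ and the labels, and let $t\ge0$.*

- *If $\sqrt\Lambda\le\sqrt{N-K}-1-t$, the data are separable with probability at least $1-2|M|e^{-t^2/4}$.*
- *If $\sqrt\Lambda\ge\sqrt{N-K}+1+t$, they are separable with probability at most $2e^{-t^2/4}$.*

*Moreover, $\Delta_c(\xi)\le\operatorname{dist}(\xi,\mathcal H_c)$, where $\mathcal H_c=\{h:\langle h,x\rangle\ge\gamma\text{ for all }x\in\mathcal X_c\}$.*

In this notation, the prediction of Ref. [5] is

$$
1/\alpha^*=\mathbb E\max_c P^{-1}\operatorname{dist}^2(\xi_c,\mathcal H_c). \tag{4}
$$

The terms $Z^\top x$ in Eq. (3) account for the overlap between weights and gates. The next theorem shows that this overlap is negligible for independent manifolds. It also allows common factors.

For compact $T\subset\mathcal S$ and a standard Gaussian $\xi\in\mathbb R^d$, define

$$
\mathcal A(T)=\{h\in\mathbb R^d:\langle h,s\rangle\ge\gamma\text{ for all } s\in T\},\qquad
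m(T)=\mathbb E\operatorname{dist}^2(\xi,\mathcal A(T)).
$$

Suppose $\Sigma=I+FF^\top$, where $F$ has $q\ge0$ columns. Then $u_i^\mu=g_i^\mu+\sum_jF_{\mu i,j}f_j$, with independent standard Gaussian vectors $g_i^\mu$ and $f_j$. Up to scale, this includes the uniformly correlated ensemble of Ref. [5]. Put

$$
\Lambda_*=\max_c\sum_\mu\mathbb E\big[m(\mathcal S_c^\mu)\mid f_1,\dots,f_q\big].
$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $K+q<N$, $u\ge1$, and*

$$
\varepsilon=C\sqrt{(d+\gamma^2)(K+q+\ln|M|+u)} .
$$

*Given the factors $f_j$, the probability of separability is at least $1-4e^{-u}$ if $\sqrt{\Lambda_*}\le\sqrt N-\varepsilon$. It is at most $4e^{-u}$ if $\sqrt{\Lambda_*}\ge\sqrt N+\varepsilon$.*

For $\Sigma=I$, call $\ell_c=\mathbb E\,m(\mathcal S_c^\mu)$ the *load* of context $c$. Theorem 2 gives

$$
1/\alpha^*=(1+o(1))\max_c\ell_c
\qquad\text{whenever }(d+\gamma^2)(1+K+\ln|M|)=o(N). \tag{5}
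$$

When the shape, margin and gating rule are fixed, this is Eq. (4), by the law of large numbers.

### C. A closed form for convex manifolds

For a polyhedral cone $A$, project a standard Gaussian vector onto $A$. Let $V(A)$ be the dimension of the face whose relative interior contains the projection. The probabilities $\mathbb P(V(A)=j)$ are the conic intrinsic volumes, and they extend by continuity to all closed convex cones [9,12]. Let $\mathcal C$ be the convex cone generated by $\mathcal S$, and write $V=V(\mathcal C)$ and $v_j=\mathbb P(V=j)$.

**Theorem 3.** *Let $\Sigma=I$ and $\gamma=0$, and let $\mathcal S$ be convex. Suppose that context $c$ is, up to boundary points, a closed convex cone $Q_c$ with nonempty interior. Then*

$$
\ell_c=\mathbb E\,(V-W_c)_+ ,
$$

*where $W_c=N-V(Q_c)$ is independent of $V$. For half-space gating with any linearly independent gates,*

$$
2^{-K}\sum_c\ell_c=\mathbb E\,(V-B_K)_+ . \tag{6}
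$$

Correlations between gates therefore redistribute a fixed total load. Orthogonal gates give every context the same load, so they minimize $\max_c\ell_c$ among linearly independent gates, for every convex shape and every $K$. Ref. [5] found this analytically for points with equicorrelated gates, and numerically for spheres.

### D. Many gates, fixed or trained

For any compact shape, let $\ell_K$ be the common load of the contexts of $K$ orthogonal half-space gates at $\gamma=0$. For convex shapes it is given by Eq. (6).

**Theorem 4 (main result).** *Fix $\mathcal S$, and consider half-space gating with $\Sigma=I$ and $\gamma=0$. Let $N\to\infty$ with $K\le N$, $K/N\to\kappa\in[0,1]$, and $P\ell_K/N\to t\in(0,\infty)$.*

*(a) With orthogonal gates, the probability of separability tends to $1$ if $t<\theta(\kappa)$, and to $0$ if $t>\theta(\kappa)$.*

*(b) Suppose that $\mathcal S$ is convex, $K\to\infty$, and $t>\theta(\kappa)$. Then, with probability tending to $1$, there are no gates $r_1,\dots,r_K$ for which the data are separable.*

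In part (b) the gates may depend on the manifolds and labels, and may be linearly dependent. Since $\theta(\kappa)<1$ for $\kappa>0$, the condition $K=o(N)$ in Eq. (5) cannot be weakened. The loss comes from rare contexts. For $\kappa>0$ and $t<1$, a given context fails with probability $e^{-N\varphi(t)+o(N)}$, and there are $2^K$ contexts.

## III. Examples

### A. Random points

For $D=0$, the variable $V$ is Bernoulli$(1/2)$, and Eq. (1) becomes $\alpha^*\sim\theta(K/N)\,2^{K+1}$. At $K=N$, extrapolating the value $2^{K+1}$ of Ref. [5] overestimates the capacity by a factor of about $4.3$.

At positive margin, $\ell_c$ is the probability of context $c$ times Gardner's integral $\mathbb E(\gamma-\xi)_+^2$. This corrects the factor $(1+\gamma^2)/2$ in the formula for points in Ref. [5]. The two agree at $\gamma=0$.

### B. Convex manifolds

Expanding Eq. (6) gives

$$
\ell_K=2^{-K}\sum_{j=0}^{D}\binom Kj\,\mathbb E(V-j)_+
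\;\sim\;v_d\binom KD2^{-K}\qquad(K\to\infty), \tag{7}
$$

where $v_d>0$ is the normalized solid angle of $\mathcal C$. Cutting the manifolds thus costs a factor of order $K^D$ relative to points. For segments whose cone $\mathcal C$ has opening angle $\vartheta$,

$$
\alpha^*\sim\frac{\theta(K/N)\,2^{K+1}}{1+(K+2)\vartheta/\pi}.
$$

The equations (7) for $K=0,\dots,D$ form a triangular system. These $D+1$ capacities therefore determine the whole law of $V$, whereas linear capacity determines only its mean.

### C. Correlated points

Take $D=0$, $K=1$, $\gamma=0$ and $\Sigma=I+\mathbf 1\mathbf 1^\top$. Given the common factor, a point falls in the positive context with a probability $p$ that is uniformly distributed on $[0,1]$. Thus $\Lambda_*=P\max(p,1-p)/2$. By Theorem 2, if $P/N\to\alpha\in[2,4]$, the probability of separability tends to $4/\alpha-1$.

This ensemble has no sharp deterministic threshold. The conditioning in Theorems 1 and 2 therefore cannot be replaced in general by the average in Eq. (4).

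## IV. Discussion

Equation (1) separates three effects of gating. The classifiers contribute a factor $2^K$, cutting the manifolds costs a factor of order $K^D$, and fluctuations between contexts cost the factor $\theta(K/N)$. With many gates, training changes none of this to leading order. Among convex manifolds of fixed shape, a leading-order gain from training many gates requires structure that independent Gaussian manifolds with random labels lack.

Theorem 4 assumes zero margin, fixed $D$ and independent manifolds, and it does not determine the gain from training a bounded number of gates. For general $\Sigma$ we prove the criterion (3), but we do not claim that it reduces to the distance in Eq. (4).

## Appendix A: Proof of Theorem 1 by Gaussian comparison

Fix $Z$, the labels and a context $c$. If $\mathcal X_c$ is nonempty, the minimax theorem gives

$$
\max_{\|w\|\le1}\min_{x\in\mathcal X_c}\langle x,Gw\rangle=\min_{x\in\mathcal X_c}\|G^\top x\| .
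$$

So context $c$ fails exactly when $\|Z^\top x\|^2+\|G'^\top x\|^2\le\gamma^2$ for some $x\in\mathcal X_c$.

Let $\mathcal X'=\{x\in\mathcal X_c:\|Z^\top x\|\le\gamma\}$. If this set is empty, the context is separable and $\Delta_c=0$. Otherwise it is compact and convex, and $\psi(x)=\sqrt{\gamma^2-\|Z^\top x\|^2}$ is continuous and concave on it. With independent standard Gaussians $g\in\mathbb R^{N-K}$ and $\xi\in\mathbb R^{Pd}$, define

$$
\mathrm{PO}=\min_{x\in\mathcal X'}\max_{\|w\|\le1}\big[\langle x,G'w\rangle-\psi(x)\big],
$$

$$
\mathrm{AO}=\min_{x\in\mathcal X'}\max_{\|w\|\le1}\big[\|x\|\langle g,w\rangle+\|w\|\langle\xi,x\rangle-\psi(x)\big].
$$

The convex form of Gordon's min–max theorem [11] states that, for every real $a$,

$$
\mathbb P(\mathrm{PO}<a)\le2\mathbb P(\mathrm{AO}\le a),\qquad \mathbb P(\mathrm{PO}>a)\le2\mathbb P(\mathrm{AO}\ge a).
$$

Failure is the event $\mathrm{PO}\le0$. The inner maximum in $\mathrm{AO}$ equals $(\|x\|\|g\|+\langle\xi,x\rangle)_+-\psi(x)$. Since $\psi\ge0$, almost surely $\mathrm{AO}\le0$ is equivalent to $\|g\|\le\Delta_c(\xi)$. Letting $a\downarrow0$ gives

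$$
\mathbb P(c\text{ fails})\le2\mathbb P(\|g\|\le\Delta_c),\qquad
\mathbb P(c\text{ is separable})\le2\mathbb P(\|g\|>\Delta_c).
$$

Both $\Delta_c$ and $\|g\|$ are $1$-Lipschitz, so their variances are at most $1$. Hence

$$
\sqrt{\Lambda_c}-1\le\mathbb E\Delta_c\le\sqrt{\Lambda_c},\qquad \sqrt{N-K}-1\le\mathbb E\|g\|\le\sqrt{N-K}.
$$

Their difference is $\sqrt2$-Lipschitz, so each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/4}$. A union bound over contexts proves the first claim. The context maximizing $\Lambda_c$ gives the second.

Finally, for $h\in\mathcal H_c$ we have $\psi(x)-\langle\xi,x\rangle\le\langle h-\xi,x\rangle\le\|h-\xi\|\|x\|$. This proves the last claim. ∎

## Appendix B: Proof of Theorem 2

Condition on the factors, and put $k=K+q$ and $b=d+\gamma^2$. Choose coordinates in which the gates and factors lie in the span of the first $k$ axes. Let $Z$ now collect the first $k$ coordinates of the vectors $u_i^\mu$, in independent blocks $Z_\mu\in\mathbb R^{d\times k}$. The remaining coordinates are standard Gaussian and independent of $Z$ and $y$. Appendix A uses nothing else, so Theorem 1 applies with this $Z$, with $L=I$, and with $k$ in place of $K$.

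Fix $c$, and write $m_\mu=m(\mathcal S_c^\mu)$ and $\bar m=\sum_\mu m_\mu$. The vector $(\gamma,0,\dots,0)$ lies in every $\mathcal A(T)$, so the $m_\mu$ are independent variables in $[0,b]$. By Bernstein's inequalities, each of

$$
\sqrt{\bar m}\le\sqrt{\mathbb E\bar m}+\sqrt{2bu},\qquad
\sqrt{\bar m}\ge\sqrt{\mathbb E\bar m}-\sqrt{2bu} \tag{B1}
$$

holds with probability at least $1-e^{-u}$.

The set $\mathcal H_c$ is the product of the sets $y^\mu\mathcal A(\mathcal S_c^\mu)$, so $\Lambda_c\le\bar m$. Apply (B1) to every context with $u+\ln|M|$ in place of $u$, and then Theorem 1 with $t=2\sqrt{u+\ln|M|}$. This proves the first claim.

For the second claim, we show that for every fixed $Z$, with probability at least $1-e^{-u}$ over the labels,

$$
\Lambda_c\ge\bar m-C\sqrt{b(k+u)\bar m}. \tag{B2}
$$

This implies $\sqrt{\Lambda_c}\ge\sqrt{\bar m}-C\sqrt{b(k+u)}$. The claim then follows from (B1) and Theorem 1, applied to the context attaining $\Lambda_*$.

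**A family of test vectors.** Write $\xi=(y^\mu\xi'_\mu)_\mu$, where $\xi'$ is standard Gaussian and independent of $y$. Let $h_\mu$ be the projection of $\xi'_\mu$ onto $\mathcal A(\mathcal S^\mu_c)$, and set

$$
z_\mu=h_\mu-\xi'_\mu,\qquad\omega_\mu=\|z_\mu\|^2,\qquad\beta_\mu=Z_\mu^\top z_\mu .
$$

None of these depends on $y$, and $\mathbb E\omega_\mu=m_\mu$. Discard the indices with $\omega_\mu=0$.

The constraints defining $\mathcal A(\mathcal S^\mu_c)$ are strictly feasible. The optimality conditions therefore give $z_\mu=\lambda_\mu\bar s_\mu$, with $\lambda_\mu>0$, $\bar s_\mu\in\operatorname{conv}\mathcal S_c^\mu$ and $\langle h_\mu,\bar s_\mu\rangle=\gamma$. Consequently $\gamma\lambda_\mu-\langle\xi'_\mu,z_\mu\rangle=\omega_\mu$.

Take numbers $t_\mu\in[0,1]$, not all zero, with $\sum_\mu y^\mu t_\mu\beta_\mu=0$. The vector $x=(y^\mu t_\mu z_\mu)_\mu/\sum_\mu t_\mu\lambda_\mu$ lies in $\mathcal X_c$ and satisfies $Z^\top x=0$. Equation (3) yields

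$$
\Delta_c^2\ge\frac{(\sum_\mu t_\mu\omega_\mu)^2}{\sum_\mu t_\mu^2\omega_\mu}\ge\sum_\mu t_\mu\omega_\mu .
$$

Maximize over $(t_\mu)$, now allowing the zero vector as well. Linear programming duality gives

$$
\Delta_c^2\ge\min_{a\in\mathbb R^k}\sum_\mu\big(\omega_\mu-y^\mu\langle a,\beta_\mu\rangle\big)_+
\ge\sum_\mu\omega_\mu-J,
$$

where

$$
J=\sup_a\sum_\mu y^\mu\omega_\mu\operatorname{clip}\big(\langle a,\beta_\mu\rangle/\omega_\mu\big).
$$

Here $\operatorname{clip}$ is truncation to $[-1,1]$. We used that it is odd and that $(1-x)_+\ge1-\operatorname{clip}(x)$.

**Bounding $J$.** We have $\operatorname{clip}(x)=\frac12\int_{-1}^1\operatorname{sign}(x-x')\,dx'$. So $J$ is at most the supremum of $\sum_\mu y^\mu\omega_\mu\chi(\beta_\mu/\omega_\mu)$ over the $\pm1$-valued indicators $\chi$ of affine half-spaces in $\mathbb R^k$.

This class has VC dimension $k+1$. Its $L^2$ covering numbers at scale $\epsilon$ are therefore at most $(C/\epsilon)^{C(k+1)}$, for every probability measure [16, Ch. 8]. Dudley's inequality, with the measure proportional to $\omega_\mu^2$, gives

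$$
\mathbb E_yJ\le C\Big((k+1)\sum_\mu\omega_\mu^2\Big)^{1/2}.
$$

By the Gaussian Poincaré inequality, $\mathbb E\omega_\mu^2\le m_\mu^2+4m_\mu\le5bm_\mu$. Hence $\mathbb EJ\le C\sqrt{b(k+1)\bar m}$.

Changing $y^\mu$ changes $\mathbb E_{\xi'}J$ by at most $2m_\mu$, and $\sum_\mu m_\mu^2\le b\bar m$. By the bounded differences inequality, $\mathbb E_{\xi'}J\le\mathbb EJ+\sqrt{2ub\bar m}$ with probability at least $1-e^{-u}$. Since $\Lambda_c\ge\bar m-\mathbb E_{\xi'}J$, this proves (B2). ∎

## Appendix C: Proof of Theorem 3

From here on, $U$ denotes an $N\times d$ standard Gaussian matrix.

**Lemma 1.** *Let $Q$ be a closed convex cone with nonempty interior, and let $\mathcal S$ be any compact shape. Almost surely, $\{s\in\mathcal S:Us\in Q\}$ is the closure of $\{s\in\mathcal S:Us\in\operatorname{int}Q\}$.*

*Proof.* We may assume $Q\ne\mathbb R^N$. Choose $e\in\operatorname{int}Q$ and put $\chi(x)=\sup\{a:x-ae\in Q\}$. This function is finite and concave, with $Q=\{\chi\ge0\}$ and $\operatorname{int}Q=\{\chi>0\}$.

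The assertion can fail only if $0$ is a local maximum value of $s\mapsto\chi(Us)$ on $\mathcal S$. There are only countably many such values, because each is the maximum over some member of a countable base. Moving the center $u_0$ by $ae$ adds $a$ to all of them. Fubini's theorem completes the proof. ∎

We use three standard facts about closed convex cones [9,12].

1. $\mathbb EV(A)$ is the expected squared norm of the projection of a standard Gaussian vector onto $A$.
2. $V(A\times B)$ is distributed as the sum of independent copies of $V(A)$ and $V(B)$.
3. For $A,B\subset\mathbb R^n$ and a Haar orthogonal matrix $O$, the law of $V(A\cap O^{-1}B)$, averaged over $O$, is that of $(V(A)+V(B)-n)_+$ with independent summands. This is the kinematic formula.

At $\gamma=0$, the set $\mathcal A(T)$ is the dual of the cone generated by $T$. Moreau's decomposition and the first fact give $m(T)=\mathbb EV(\operatorname{cone}T)$. By convexity of $\mathcal S$ and Lemma 1,

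$$
\ell_c=\mathbb E\,V(\mathcal C\cap U^{-1}Q_c).
$$

Apply the kinematic formula in $\mathbb R^n$ to $A=\mathcal C\times\{0\}$ and $B=Q_c\times\mathbb R^{n-N}$. Let $O_n$ be the upper left $N\times d$ block of $O$. We find that $V(\mathcal C\cap O_n^{-1}Q_c)$ has the law of $(V-W_c)_+$ for every large $n$. The cone is unchanged when $O_n$ is rescaled, and $\sqrt n\,O_n\to U$ in total variation as $n\to\infty$ [17]. This proves the first formula.

For Eq. (6), fix $I\subset\{1,\dots,K\}$. Write a Gaussian vector as $g=z+\sum_{k\in I}\beta_kr_k$, with $z\perp r_k$ for $k\in I$. Its projection onto $Q_c$ has active constraints exactly $I$ if and only if

$$
c_k\beta_k\le0\ \ (k\in I),\qquad c_k\langle r_k,z\rangle>0\ \ (k\notin I).
$$

Almost surely exactly one $c$ satisfies these conditions. The corresponding face has codimension $|I|$. Therefore $\sum_c\mathbb P(W_c=j)=\binom Kj$, which proves Eq. (6). ∎

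## Appendix D: Separability below the threshold

For $\kappa=0$, both directions of Theorem 4(a) follow from Theorem 2 with $u=\sqrt N$. In this appendix we assume $\kappa>0$ and $t<\theta(\kappa)$.

At zero margin only directions matter, so from now on we replace $\mathcal S$ by $\hat{\mathcal S}=\{s/\|s\|:s\in\mathcal S\}$. Constants may depend on $\mathcal S$. By symmetry, take $r_k=e_k$ and consider the context $Q=\mathbb R_+^K\times\mathbb R^{N-K}$. We show that it fails with probability $o(2^{-K})$.

### 1. A stable version of Cover's count

**Lemma 2.** *Let $X$ have $n\ge1$ columns, with $\|X\|\le\sigma$. Suppose that $\|X\lambda\|\ge\tau\|\lambda\|$ whenever $\lambda$ has at most $n_0$ nonzero entries, where $0<\tau\le\sigma$. Let $\epsilon<\tau^3/(4\sigma^2\sqrt n)$. Call $y\in\{\pm1\}^n$ bad if some unit vector $\lambda$ satisfies $\|X\lambda\|\le\epsilon$ and $y^\mu\lambda_\mu\ge0$ for all $\mu$. Then at most $\sum_{j\ge n_0}\binom nj$ labelings are bad.*

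*Proof.* By the Sauer–Shelah lemma [16], it suffices to show that the bad labelings shatter no set $I$ whose complement $J$ has fewer than $n_0$ elements.

For $\mu\in I$, let $z_\mu$ be the component of column $\mu$ orthogonal to the columns in $J$. Then $\|z_\mu\|\ge\tau$. As in Bang's lemma [18], choose signs $y_I$ that maximize the norm of $w=\sum_{\mu\in I}y^\mu z_\mu$. Flipping one sign shows that $y^\mu\langle w,z_\mu\rangle\ge\|z_\mu\|^2\ge\tau^2$. Also $\|w\|\le\sigma\sqrt n$.

Suppose that an extension of $y_I$ is bad, with witness $\lambda$. Then

$$
\tau^2\|\lambda_I\|_1\le\langle w,X\lambda\rangle\le\sigma\sqrt n\,\epsilon .
$$

Hence $\|\lambda_I\|\le\tau/(4\sigma)$ and $\|\lambda_J\|\ge3/4$. It follows that $\|X\lambda\|\ge3\tau/4-\tau/4>\epsilon$, a contradiction. ∎

### 2. The law of a manifold that meets the context

Let $p$ be the probability that $U\hat{\mathcal S}$ meets $Q$. Let $\mathcal N$ be a maximal $1/K$-separated subset of $\hat{\mathcal S}$, so that $|\mathcal N|\le(3K)^d$. Write $R_k\in\mathbb R^d$ for row $k$ of $U$. For $s\in\mathcal N$ define the event

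$$
E_s=\{\langle R_k,s\rangle\ge-\|R_k\|/K\text{ for all }k\le K\}.
$$

It holds whenever the piece contains a point within $1/K$ of $s$.

A row has nonnegative inner product with both $s$ and $s'$ with probability $\frac12(1-\angle(s,s')/\pi)$. Relaxing the inequalities as in $E_s$ adds at most $C/K$. Hence

$$
\mathbb P(E_s\cap E_{s'})\le C\,2^{-K}e^{-K\|s-s'\|/\pi}. \tag{D1}
$$

Let $Y$ count the $s\in\mathcal N$ with $Us\in Q$, so that $\mathbb EY=2^{-K}|\mathcal N|$. A ball of radius $j/K$ contains at most $(2j+1)^d$ points of $\mathcal N$, so (D1) gives $\mathbb EY^2\le C\,\mathbb EY$. By the Cauchy–Schwarz inequality,

$$
p\ge C^{-1}2^{-K}|\mathcal N|. \tag{D2}
$$

Put $\rho=K^{-3/4}$. Call a manifold *thin* if its piece is nonempty and has diameter at most $\rho$, and *wide* if the diameter exceeds $\rho$. By (D1) and (D2),

$$
\mathbb P(\text{wide})\le C|\mathcal N|^2\,2^{-K}e^{-K^{1/4}/\pi}=o(p).
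$$

All unit vectors in the cone of a thin piece $T$ lie within $\rho$ of one point, so $m(T)=\frac12+O(\rho)$. Every piece has $m(T)\le d$. Therefore

$$
\ell_K=(\tfrac12+o(1))\,p,\qquad Pp/2=(t+o(1))N. \tag{D3}
$$

Give each thin manifold an *anchor*, namely the first point of $\mathcal N$ within $1/K$ of its piece. Let $\mathbb Q$ be the law of a pair $(s,U)$ in which $s$ is uniform in $\mathcal N$ and $U$ is conditioned on $E_s$. For any event $\mathcal E$, (D1) and (D2) give

$$
\mathbb P\big((\text{anchor},U)\in\mathcal E\mid\text{thin}\big)
\le\frac2p\sum_{s\in\mathcal N}\mathbb P\big((s,U)\in\mathcal E,\ E_s\big)
\le C_1\mathbb Q(\mathcal E). \tag{D4}
$$

Under $\mathbb Q$, given $s$, the rows of $U$ are independent, and each has density at most twice the Gaussian density. They are thus uniformly subgaussian, and the coordinates of $Us$ have densities at most $1$. The first $K$ rows are identically distributed and the others are centered. So the columns of the mean of $U$ are multiples of $\mathbf 1_K=e_1+\dots+e_K$.

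### 3. The failure probability

Choose $\eta\in(0,1/4)$ so small that $t<1-3\eta$ and

$$
(1-3\eta)\,\varphi\big(t/(1-3\eta)\big)>\kappa\ln2 . \tag{D5}
$$

Put $n_0=\lfloor(1-3\eta)N\rfloor$. By Chernoff's bound, except with probability $2e^{-2N}$, there are $n\le10N$ thin manifolds and at most $\eta N/d$ wide ones. Condition on which manifolds are thin or wide, assuming these bounds, and on the matrices of the wide ones. The thin manifolds remain independent. Number them $1,\dots,n$, with anchors $s_\mu$.

Let $\Pi$ project onto the orthogonal complement of $\mathbf 1_K$ and of all columns of the wide manifolds. Its rank $N'$ is at least $(1-2\eta)N$. Define

$$
\mathbf U=N^{-1/2}\,\Pi\,[U^1\cdots U^n],\qquad
X=N^{-1/2}\,\Pi\,[U^1s_1\cdots U^ns_n],
$$

so that $\|X\|\le\|\mathbf U\|$.

*Claim.* There are constants $\sigma,\tau$ such that, except with probability $e^{-2N}$, we have $\|\mathbf U\|\le\sigma$ and $X$ satisfies the hypotheses of Lemma 2.

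By (D4), we may prove this under $\mathbb Q^{\otimes n}$, given the anchors, at the cost of a factor $C_1^{10N}$. Since $\Pi$ removes the means, the usual $1/4$-net argument bounds the probability of $\|\mathbf U\|>\sigma$ by $2\cdot9^{N+nd}e^{-\sigma^2N/C}$. A large constant $\sigma$ makes this small enough.

For the lower bound we use the theorem of Rudelson and Vershynin [19]. If a random vector has independent coordinates with densities at most $1$, its orthogonal projection onto any $N'$-dimensional subspace has density at most $C^{N'}$. For a fixed unit vector $\lambda$, the vector $\sqrt N X\lambda$ is an isometric image of such a projection of $(U^\mu s_\mu)_\mu$. Hence $\|X\lambda\|\le2\tau$ has probability at most $(C\tau)^{N'}$.

The unit vectors with at most $n_0$ nonzero entries have a $\tau/\sigma$-net of size at most $2^n(3\sigma/\tau)^{n_0}$. So the probability that $\|X\|\le\sigma$ but the lower bound fails is at most

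$$
2^{10N}(3\sigma/\tau)^{n_0}(C\tau)^{N'}.
$$

Since $N'-n_0\ge\eta N$, a small constant $\tau$ proves the claim.

Now suppose that the context fails. By convex separation, $\sum_\mu\lambda_\mu U^\mu\bar s_\mu=0$ for some $\lambda\ne0$ with $y^\mu\lambda_\mu\ge0$, where each $\bar s_\mu\neq0$ lies in the convex hull of a thin or wide piece. The columns of the wide manifolds are almost surely linearly independent, so the thin part of $\lambda$ is nonzero.

Apply $\Pi$ and keep only the thin part of $\lambda$, normalized to length $1$. Since $\|\bar s_\mu-s_\mu\|\le2\rho$,

$$
\|X\lambda\|=\big\|\mathbf U\,(\lambda_\mu(s_\mu-\bar s_\mu))_\mu\big\|\le2\sigma\rho=o(N^{-1/2}).
$$

Thus the labeling is bad in the sense of Lemma 2. The labels are independent of the manifolds, so this has conditional probability at most $\mathbb P(\mathrm{Bin}(n,1/2)\ge n_0)$. Averaging over $n$ gives

$$
\mathbb P(Q\text{ fails})\le\mathbb P\big(\mathrm{Bin}(P,p/2)\ge n_0\big)+3e^{-2N}
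\le e^{-n_0\varphi(Pp/(2n_0))}+3e^{-2N}.
$$

By (D3) and (D5), this is $o(2^{-K})$. A union bound over contexts finishes the proof. ∎

## Appendix E: Nonseparability above the threshold

### 1. A product bound for fixed gates

Fix any gates and a number $\delta\ge0$. Call a point $Us$, with $s\in\hat{\mathcal S}$, *deep in $c$* if $c_k\langle r_k,Us\rangle>\delta$ for all $k$. Let $p_c$ be the probability that a manifold has such a point. Define

$$
\Gamma(\lambda)=-\ln\mathbb P(\mathrm{Poi}(\lambda)\le N).
$$

**Lemma 3.** *The probability that the deep points of $P$ manifolds are linearly separable in every context is at most*

$$
2\exp\Big(-\frac1{2K^D}\sum_c\Gamma(Pp_c/2)\Big).
$$

*Proof.* The probability decreases with the number of manifolds, and $\mathbb P(\mathrm{Poi}(P)\le P)\ge1/2$. At the cost of a factor $2$, we may therefore use $\mathrm{Poi}(P)$ manifolds.

Let $A_c$ be the event that the deep points in $c$ are separable. The number $n$ of manifolds with such a point is $\mathrm{Poi}(Pp_c)$. Select one deep point from each, without looking at the labels. Any $n\ge1$ points of $\mathbb R^N$ have at most $2\sum_{j<N}\binom{n-1}j$ separable labelings [1]. The fraction of separable labelings is thus at most $\mathbb P(\mathrm{Bin}(n,1/2)\le N)$. Averaging over $n$ gives $\mathbb P(A_c)\le e^{-\Gamma(Pp_c/2)}$.

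Let the *type* of a manifold be the set of contexts in which it has a deep point. Since $K$ linear hyperplanes cut $\mathbb R^d$ into at most $H=2K^D$ open regions, a type has at most $H$ elements. The Poisson processes of different types are independent, and $A_c$ depends only on the types containing $c$.

Finner's inequality [20] states that if each of a family of independent variables enters at most $H$ of the events $A_c$, then $\mathbb P(\bigcap_cA_c)\le\prod_c\mathbb P(A_c)^{1/H}$. The lemma follows. ∎

The function $\Gamma$ is increasing and convex, because $e^{-\Gamma}$ is the tail of a log-concave gamma density. Suppose that $K\to\infty$, $t>\theta(\kappa)$, and

$$
\sum_cp_c\ge(1-o(1))\,2^{K+1}\ell_K . \tag{E1}
$$

Jensen's inequality gives $\sum_c\Gamma(Pp_c/2)\ge2^K\Gamma((t-o(1))N)$. There are two cases.

- If $\kappa=0$, then $t>1$. Chernoff's bound gives $\Gamma((t-o(1))N)\ge(\varphi(t)-o(1))N$.
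- If $\kappa>0$, choose $t'$ with $\theta(\kappa)<t'<\min(t,1)$. Then $\Gamma(t'N)\ge\mathbb P(\mathrm{Poi}(t'N)=N+1)=e^{-N\varphi(t')+o(N)}$, and $\varphi(t')<\kappa\ln2$.

In both cases,

$$
\sum_c\Gamma(Pp_c/2)\ge K^{D+3}N\qquad\text{for large }N. \tag{E2}
$$

For orthogonal gates, $\kappa>0$ and $\delta=0$, Lemma 1 and (D3) give (E1). Lemma 3 and (E2) then complete the proof of Theorem 4(a).

### 2. The product bound is small for all gates

From now on $\mathcal S$ is convex, $K\to\infty$, and $\delta=2^{-K}$.

**Lemma 4.** *For large $K$, every choice of unit gates satisfies at least one of the following.*

*(i) Equation (E1) holds, with an $o(1)$ that does not depend on the gates.*

*(ii) Some set $M'$ of at most $2^K(1-2^{-d})^{\sqrt K}$ contexts has $\sum_{c\in M'}p_c\ge1/2$.*

*Proof.* If $D=0$, then $\sum_cp_c\ge1-K\delta$, which is (i). Assume $D\ge1$. Call a set $I$ of $d$ gates *degenerate* if $\|\sum_{k\in I}a_kr_k\|<K^{-3}$ for some unit vector $a$. Take a maximal family of disjoint degenerate sets.

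*Case 1: the family has at least $\sqrt K$ members.* Let $M'$ consist of the contexts that differ from $\operatorname{sign}(a)$ on each member, with $\operatorname{sign}0=1$. This set satisfies the size bound in (ii).

Fix $s\in\hat{\mathcal S}$ and put $x=Us$. With probability $1-o(1)$, we have $|\langle r_k,x\rangle|>K^{-2}$ for all $k$, and $|\sum_{k\in I}a_k\langle r_k,x\rangle|<K^{-2}$ for every member $I$. Since $\|a\|_1\ge1$, the context of $x$ cannot then agree with $\operatorname{sign}(a)$ on $I$. So $x$ is deep in a context of $M'$, which proves (ii).

*Case 2: the family has fewer members.* The set $\mathcal G$ of remaining gates has size at least $K-d\sqrt K$ and contains no degenerate set. Put $R_k=U^\top r_k$ and $\epsilon=K^{-d-4}$. Let $\Omega$ be the event that all $\|R_k\|\le K$, and that the matrix formed by any $d$ of the vectors $R_k$, $k\in\mathcal G$, has smallest singular value at least $\epsilon$.

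Each such matrix is the product of a fixed matrix with singular values at least $K^{-3}$ and a standard Gaussian $d\times d$ matrix. The latter has smallest singular value below $x$ with probability at most $Cx$. Hence $\mathbb P(\Omega)=1-O(1/K)$.

For $J\subset\mathcal G$ with $|J|=D$, the line orthogonal to all $R_k$, $k\in J$, is uniformly distributed. Call $J$ *good* if $\Omega$ holds and this line contains a unit vector $s_J$ whose $1/K$-neighborhood lies in $\mathcal C$. This has probability $2v_d-o(1)$. By Eq. (7), the expected number of good sets is $(1-o(1))2^{K+1}\ell_K$.

We assign to each good $J$ a cell of the hyperplane arrangement $\{R_k^\perp\}_{k\in\mathcal G}$. On the affine hyperplane $\{s_0=1\}$, the functions $\langle R_k,\cdot\rangle$, $k\in J$, are coordinates centered at the vertex proportional to $s_J$. Fix one generic linear function $f$. In these coordinates it is a constant plus $\sum_{k\in J}\beta_k\langle R_k,\cdot\rangle$, with all $\beta_k\ne0$. Choose the cell with signs

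$$
c_k=\operatorname{sign}\beta_k\ \ (k\in J),\qquad c_k=\operatorname{sign}\langle R_k,s_J\rangle\ \ (k\in\mathcal G\setminus J).
$$

The vertex is the unique minimizer of $f$ on the closed cell within $\{s_0=1\}$. Distinct good sets have distinct vertices, so they receive distinct cells.

Next we bound the size of these cells. On $\Omega$ we have $|\langle R_k,s_J\rangle|\ge\epsilon$ for $k\in\mathcal G\setminus J$. There is also a vector $z$ with $\|z\|\le\sqrt d/\epsilon$ and $\langle R_k,z\rangle=c_k$ for $k\in J$. Put $\zeta=\epsilon^2/K^2$, and consider the ball of radius $\zeta/(2K)$ about $s_J+\zeta z$. It lies within distance less than $\epsilon/K$ of $s_J$, and on it $c_k\langle R_k,\cdot\rangle\ge\zeta/2$ for $k\in J$. It is therefore contained in both the cell and $\mathcal C$. So the cell meets $\hat{\mathcal S}$ in normalized spherical measure at least $K^{-A}$, for a constant $A$.

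The set of unit vectors $s$ with $\min_{k\le K}|\langle R_k,s\rangle|\le\delta$ has expected measure at most $K\delta$. The expected number of assigned cells containing no deep point is thus at most $K^{A+1}\delta=o(1)$. Deep points in distinct cells belong to distinct contexts. This proves (i). ∎

Under alternative (i), (E2) holds as shown above. Under alternative (ii), use $\Gamma(\lambda)\ge\lambda/2-N\ln2$, which is Markov's inequality for $2^{-\mathrm{Poi}(\lambda)}$. It gives

$$
\sum_c\Gamma(Pp_c/2)\ge P/8-|M'|N\ln2 .
$$

By Eq. (7), $P$ is of order $N2^KK^{-D}$, so (E2) holds here too. Thus for $t>\theta(\kappa)$, (E2) holds uniformly over all gates. It also holds with $P-N$ in place of $P$, since $P/N\to\infty$.

### 3. Trained gates

We finish with a union bound over gates, in the spirit of the counting bound of Mitchison and Durbin [21]. Choose a $4^{-K}$-net of the unit sphere of $\mathbb R^N$ with at most $(3\cdot4^K)^N$ points. There are $e^{O(K^2N)}$ tuples $r'=(r_1',\dots,r_K')$ of net points. Since $P/N=O(2^K)$, there are $\binom PN=e^{O(KN)}$ ways to discard $N$ manifolds.

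Fix one tuple and one discarded set. By Lemma 3 and (E2), the deep points of the remaining manifolds are separable in every context with probability at most $2e^{-K^3N/2}$. So, with probability tending to $1$, this happens for no tuple and no discarded set. With probability tending to $1$ we also have $\|[U^1\cdots U^P]\|\le3\sqrt{Pd}$.

Assume both events, and suppose that some gates $r$ make the data separable. Choose a net tuple with $\|r_k-r_k'\|\le4^{-K}$ for all $k$. Then

$$
\sum_{k,\mu}\|U^{\mu\top}(r_k-r_k')\|^2\le9KPd\,16^{-K}.
$$

Hence at most $9KPd\,4^{-K}\le N$ manifolds have $\|U^{\mu\top}(r_k-r'_k)\|>\delta$ for some $k$. Discard a set of $N$ manifolds that contains them.

On the remaining manifolds, every point that is deep in $c$ for the gates $r'$ is assigned to $c$ by the gates $r$. The weight vector $w_c$ classifies it correctly. The deep points are therefore separable in every context, a contradiction. This proves Theorem 4(b). ∎
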